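# Element sparsity in dimension reduction: the oracle rate and its computational price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction of $p$ variables to $d$ linear combinations is easiest to interpret when each combination involves at most $s$ variables. We ask how much accuracy this element sparsity buys when $d$ grows. For principal subspaces the minimax squared error is of order $ds/n$, up to a logarithm, as if the zeros were known. This rate cannot be attained efficiently. Suppose the sparse basis is orthonormal, each variable enters at most $k$ combinations, and $\min(k,s)\le\sqrt d$. In high dimensions, under a bipartite planted clique conjecture, the best polynomial-time rate is $ds\min(k,s)/n$, up to logarithms. It is attained by a coordinate-independent estimator that never looks for the sparse basis. Unlike the familiar gap in sparse principal component analysis, this gap persists at arbitrarily large polynomial sample sizes. For oblique bases a polynomial gap already occurs at $s=3$, under the ordinary planted clique conjecture. In that case we also show, unconditionally, that low-degree polynomials gain only logarithmic factors over variable selection.

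## 1. Introduction

Consider reducing a random vector $\mathbf x\in\mathbb R^p$ to $d$ linear combinations $V^T\mathbf x$. In principal component analysis (PCA), and in many sufficient dimension reduction methods, the columns of $V$ are leading eigenvectors of a kernel matrix. The parameter of interest is their span. When $p$ is large, some sparsity is needed to estimate and interpret it.

Two kinds of sparsity have been used. *Element sparsity* asks each column of $V$ to have few nonzero entries. It goes back to the simple structure of Thurstone (1947) and underlies the proposals of Zou, Hastie and Tibshirani (2006) and Li (2007). *Row sparsity* asks that few variables be used altogether. Chen, Zou and Cook (2010) pointed out that element penalties depend on the basis, and advocated penalties that depend only on $VV^T$. Their coordinate-independent sparse estimation (CISE) targets row sparsity and has the oracle property for fixed $p$. They asked what happens when $p>n$.

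The row-sparse problem is now well understood for PCA. With $q$ active variables the minimax squared error is of order $q(d+\log p)/n$ [Vu and Lei (2013), Cai, Ma and Wu (2013)]. Computational barriers were found by Berthet and Rigollet (2013), Wang, Berthet and Samworth (2016) and Gao, Ma and Zhou (2017). For normal data with a fixed eigengap these barriers are thresholds: once $n$ exceeds a polynomial in $q$ and $\log p$, efficient methods essentially attain the minimax rate [Wang, Lu and Liu (2014)].

Much less is known about element sparsity. For orthonormal bases with $s$-sparse columns, Vu and Lei (2013) proved a lower bound of order $ds\log(ep/s)/n$. Their upper bound is of order $ds(d+\log p)/n$, because it uses only the implied row sparsity $q\le ds$. Rotation methods seek the sparse basis directly [Rohe and Zeng (2023), Chen and Rohe (2024), Cui et al. (2026)], and their guarantees need conditions that identify it. Kumar et al. (2026) exhibit an obstacle to estimating directions one at a time. Del Pia and Zhou (2026) show that the optimization problem with overlapping supports is NP-hard, which does not by itself limit statistical accuracy.

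This leaves a basic question. An oracle that knows the zeros has only $ds$ parameters to estimate, while variable selection can leave $d^2s$. How much of the difference can be recovered? We show that essentially all of it can be recovered in principle. In polynomial time, and in the worst case, one can recover only the part that is visible in the zeros of the projection matrix $VV^T$. Table 1 summarizes the rates.

**Table 1.** *Squared error multiplied by $n$, ignoring logarithms, for $n$ and $p$ in the ranges stated in Section 2.*

| Sparse basis | Minimax | Attained in polynomial time | Computational lower bound |
|---|---|---|---|
| Orthonormal, $\min(k,s)\le\sqrt d$ | $ds$ | $ds\min(k,s)$ | $ds\min(k,s)$, under Assumption 1 |
| Orthonormal, $\min(k,s)>\sqrt d$ | $ds$ | $ds\min(k,s)$ | $ds\sqrt d$, under Assumption 1 |
| Oblique, $s=3$ | $d$ | $d^2$ | $d^{3/2}$, under Assumption 2; $d^2$ for low-degree polynomials |

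Section 2.1 defines the models and Section 2.2 gives the minimax rate. Section 2.3 presents the coordinate-independent estimator, whose computational optimality is established in Section 2.4. Oblique bases are treated in Section 2.5, and Section 3 has concluding remarks. Proofs are in the Appendix.

## 2. Theory and methodology

### 2.1. Motivation: element sparsity revisited

Let $\mathbf x_1,\ldots,\mathbf x_n$ be independent $N_p(0,\Sigma)$ vectors, where the eigenvalues of $\Sigma$ satisfy
$$
\lambda_1\le3,\qquad \lambda_d-\lambda_{d+1}\ge1. \tag{2.1}
$$
The particular constants are for convenience, and no spiked form is assumed. The dimension $d$ is known. Let $P$ be the projection onto the span of the first $d$ eigenvectors. The risk of an estimator $\widehat P$ is $E\|\widehat P-P\|^2$.

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm, $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $L=\log(np)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

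**Definition 1.** The class $\mathcal B(s)$ consists of the matrices satisfying (2.1) for which the range of $P$ has a basis matrix with at most $s$ nonzero entries in each column. In the subclass $\mathcal O(s,k)$, this basis can be chosen orthonormal and with at most $k$ nonzero entries in each row.

Factor analysts call $k$ the complexity of the variables. The choice $k=d$ imposes no restriction on rows, and $\mathcal O(s,d)$ is the column-sparse class of Vu and Lei (2013). We assume neither that the sparse basis is unique nor that its nonzero entries are large.

### 2.2. The oracle rate

If computation is free, not knowing the zeros costs only a logarithmic factor.

**Theorem 1.**

(i) *There is an estimator whose risk is at most $CdsL/n$ throughout $\mathcal B(s)$.*

(ii) *If $s\ge2$, $p\ge Cds$ and $n\ge s\log p$, then every estimator has maximal risk at least $cds\log\{p/(ds)\}/n$ over $\mathcal O(s,1)$.*

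Part (i) removes the extra factor $d$ from the upper bound of Vu and Lei. It holds even for arbitrarily ill-conditioned bases. The two bounds agree up to constants when $p\ge C(ds)^2$ and $\log n=O(\log p)$. The estimator in (i) searches an exponentially large set.

### 2.3. A coordinate-independent estimator

Let $V$ be an orthonormal basis matrix with rows $v_i^T$, and let $R=VV^T$. The row norms $\|v_i\|=R_{ii}^{1/2}$ are the quantities penalized by CISE. We use them instead as weights for the entries of a symmetric matrix $H$:
$$
\rho_R(H)=\tau\sum_{i,l}\bigl(R_{ii}^{1/2}+R_{ll}^{1/2}\bigr)|H_{il}|.
$$
The reason is that the gradient of $\langle S,R\rangle$ on the Grassmann manifold is
$$
g_S(R)=RS(I-R)+(I-R)SR.
$$
When $S$ is a sample covariance matrix, the noise in entry $(i,l)$ of this gradient is at most of order $(R_{ii}^{1/2}+R_{ll}^{1/2})/\sqrt n$. Since $\operatorname{tr}R=d$, most entries need a much smaller threshold than $n^{-1/2}$.

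Put $t_*=\lceil4\log n\rceil$. Split the data into $t_*+1$ subsamples of size $n_0=\lfloor n/(t_*+1)\rfloor$, with uncentered covariance matrices $S_0,\ldots,S_{t_*}$. Let $\tau=C_1\sqrt{L/n_0}$ for a large absolute constant $C_1$. Write $\Pi(A)$ for the projection onto $d$ leading eigenvectors of $A$. The algorithm is as follows.

1. Maximize $\langle S_0,H\rangle-\tau\sum_{i,l}|H_{il}|$ over $\mathcal F=\{H:0\preceq H\preceq I,\ \operatorname{tr}H=d\}$. Call the solution $H_0$, and set $R_0=\Pi(H_0)$.
2. For $t=1,\ldots,t_*$, compute
$$
H_t=\arg\min_H\Bigl\{\tfrac12\bigl\|H-R_{t-1}-\tfrac13g_{S_t}(R_{t-1})\bigr\|^2+\rho_{R_{t-1}}(H)\Bigr\},\qquad R_t=\Pi(H_t).
$$
3. Return $\widetilde P=R_{t_*}$.

Step 1 is the semidefinite program of Vu, Cho, Lei and Rohe (2013). Step 2 is entrywise soft thresholding followed by an eigendecomposition, so the procedure runs in polynomial time. Refining a pilot estimate by thresholded iterations follows Ma (2013) and Wang, Lu and Liu (2014). Here the thresholding acts on the projection matrix, with the weights above. Neither $s$ nor $k$ is an input.

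Let $\Omega=\{(i,l):P_{il}\ne0\}$, and let $w(P)$ be the total number of nonzero entries in the $d$ densest rows of $P$. Both depend only on the subspace.

**Theorem 2.** *If (2.1) holds and $n\ge C|\Omega|L^2$, then*
$$
E\|\widetilde P-P\|^2\le C\,\frac{w(P)L^2}{n}.
$$
*In particular, if $n\ge Cds^2L^2$, the risk is at most $Cds\min(k,s)L^2/n$ throughout $\mathcal O(s,k)$.*

With $q$ active variables we have $w(P)\le dq$, so the same estimator also attains the row-sparse rate up to logarithms. On $\mathcal O(s,k)$ with $k\le s$, its bound improves on the row-sparse bound by a factor $d/k$, and on the bound for step 1 alone by a factor $s/k$, again up to logarithms.

### 2.4. Computational optimality

We now show that the factor $\min(k,s)$ in Theorem 2 cannot be removed. As usual in reductions to normal models, algorithms may be randomized, perform real arithmetic and draw normal variables.

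Consider an $N\times m$ matrix of signs whose columns are divided into $\kappa$ known groups of equal size. Under the null hypothesis the entries are independent fair signs. Under the alternative, we also choose $h$ rows uniformly at random and one column uniformly from each group, and set the resulting $h\times\kappa$ submatrix to $+1$.

**Assumption 1.** If $N$ and $m$ are bounded by powers of each other, $\kappa=o(\sqrt m)$ and $h=o(\sqrt N)$, then no polynomial-time test for this problem has both error probabilities tending to zero.

This follows from the $k$-partite bipartite planted clique conjecture of Brennan and Bresler (2020). In the remaining theorems $d\to\infty$.

**Theorem 3.** *Let $n,p,s,k$ be bounded by a power of $d$, with*
$$
\min(k,s)\ge\log^2d,\qquad p\ge(ds)^2\log d,\qquad n\ge ds.
$$
*Under Assumption 1, no polynomial-time estimator has maximal risk*
$$
o\!\left(\frac{ds}{n\log d}\,\min\Bigl\{k,\ s,\ \frac{\sqrt d}{\log d}\Bigr\}\right)
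$$
*over $\mathcal O(s,k)$. This remains true if the sparse basis is required to consist of eigenvectors of $\Sigma$.*

Theorems 1–3 together give our main conclusion.

**Corollary 1.** *Assume the conditions of Theorem 3, including Assumption 1. Suppose also that $\min(k,s)\le\sqrt d$ and $n\ge Cds^2L^2$. Up to logarithmic factors, the minimax risk over $\mathcal O(s,k)$ is $ds/n$, whereas the best polynomial-time rate is $ds\min(k,s)/n$. The latter is attained by $\widetilde P$. For the column-sparse class with $d\ge s^2$, the two rates are $ds/n$ and $ds^2/n$.*

The sample size may be far below $p$ or an arbitrarily large power of $p$. To see why more data do not close the gap, consider the subspace spanned by the first $d$ coordinate vectors. Every sparse orthogonal $d\times d$ matrix $U$ gives a sparse basis for it, so it is a highly singular point of the model. Nearby subspaces are described, to first order, by products $FU^T$ of two unknown sparse matrices. Such products form a cone. Rescaling the cone by $n^{-1/2}$ produces the same denoising problem at every sample size, and that problem contains a planted clique.

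### 2.5. Oblique bases

Without orthonormality, a sparse basis need not create any zeros among the active rows and columns of $P$. Theorem 1 still gives risk $CdL/n$ over $\mathcal B(3)$. Theorem 2 gives only the row-sparse bound $Cd^2L^2/n$, for $n\ge Cd^2L^2$. A large gap is unavoidable here, and the ordinary planted clique conjecture suffices to show it.

**Assumption 2.** No polynomial-time test distinguishes $G(m,1/2)$ from the same graph with a uniformly planted clique of size $o(\sqrt m)$, with both error probabilities tending to zero.

**Theorem 4.**

(i) *Let $p\ge d^2$ and $n\ge d^3$ be bounded by a power of $d$. Under Assumption 2, no polynomial-time estimator has maximal risk $o\{d^{3/2}/(n\log^2d)\}$ over $\mathcal B(3)$.*

(ii) *Let $d$ be large, $p\ge2d$, $n\ge d$ and $1\le D\le\sqrt d$. There is a prior on $\mathcal B(3)$ under which every estimator whose entries are polynomials of degree at most $D$ in the data has Bayes risk at least*
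$$
\frac{c\,d^2}{nD^2\log^2d}.
$$

Part (ii) uses no conjecture. Polynomials of polylogarithmic degree are a standard proxy for efficient estimators [Schramm and Wein (2022)]. For them, a basis with three nonzero entries per column is worth no more than the row sparsity it implies, apart from logarithms. The prior is built from Kac's random walk on rotations, which Vaikuntanathan and Zamir (2025) proposed as a source of pseudorandom matrices with small circuits.

## 3. Discussion

Coordinate-independent penalties were introduced because the parameter is a subspace. Corollary 1 gives a second reason for them. In its range, no efficient method that searches for a sparse basis can improve on $\widetilde P$ by more than logarithmic factors in the worst case. This includes element penalties, deflation and rotation.

The same obstruction arises in regression. Consider the isotropic inverse regression model $\mathbf x=\Theta\mathbf y+\boldsymbol\epsilon$ [Cook (2007)], with a normal $d$-variate response. In the proof of Theorem 3, treat the $d$ coordinates of variance 2 as $\mathbf y$, and add independent noise to them to obtain the corresponding predictors. The resulting central subspace has a basis with the same zeros, and the same test applies with different constants.

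Several points remain open. Theorems 3 and 4(i) rest on conjectures, and the logarithmic factors are not matched. When $\min(k,s)>\sqrt d$, we know only that the price of efficient computation lies between $\sqrt d$ and $\min(k,s)$. For oblique bases, the rate $d^2/n$ is proved necessary only for low-degree polynomials.

## Appendix

Write $Q=I-P$. We use two standard facts.

First, for $H\in\mathcal F$ put $a=d-\operatorname{tr}(PH)=\operatorname{tr}(QH)$. By (2.1),
$$
\langle\Sigma,P-H\rangle=\operatorname{tr}\{P\Sigma P(I-H)\}-\operatorname{tr}(Q\Sigma QH)\in[a,3a].
$$
Also $\|P-H\|^2\le2a$, with equality when $H$ is a projection. Hence, as in Vu et al. (2013),
$$
\langle\Sigma,P-H\rangle\ge\tfrac12\|P-H\|^2, \tag{A.1}
$$
and for projections the left side is at most $\frac32\|P-H\|^2$.

Second, let $S$ be the sample covariance matrix of $n$ observations and let $A$ be a fixed symmetric matrix. Bernstein's inequality for normal quadratic forms gives, with probability at least $1-2e^{-u}$,
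$$
|\langle S-\Sigma,A\rangle|\le C\bigl(\|A\|\sqrt{u/n}+\|A\|_{\rm op}\,u/n\bigr). \tag{A.2}
$$

**Proof of Theorem 1.** (i) We first construct a small net. Choose $s$ permitted positions in each column of a $p\times d$ matrix $V$, which can be done in at most $p^{ds}$ ways. If $V$ has full rank, entry $(i,l)$ of $V(V^TV)^{-1}V^T$ equals $f_{il}(V)/f(V)$. Here $f(V)=\det(V^TV)>0$, and $f_{il}$ and $f$ are polynomials of degree at most $2d$ in the $ds$ free entries.

Consider the polynomials $f_{il}-\gamma f$, with $\gamma$ ranging over the grid of spacing $1/(np)$ in $[-1,1]$. There are $p^2(2np+1)$ of them. A family of $M$ real polynomials of degree at most $\delta$ in $v\le M$ variables has at most $(50\delta M/v)^v$ sign vectors [Matoušek (2002), Theorem 6.2.1]. Two projections with the same sign vector differ by at most $1/(np)$ in each entry.

Keep one projection for each choice of positions and each sign vector that occurs. The resulting set $\mathcal N$ satisfies $\log|\mathcal N|\le CdsL$ and contains some $H_*$ with $\|H_*-P\|\le1/n$.

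Let $\widehat P$ maximize $\langle S,H\rangle$ over $\mathcal N$. By (A.1) and this maximality,
$$
\tfrac12\|\widehat P-P\|^2\le\langle\Sigma,P-H_*\rangle+\langle S-\Sigma,\widehat P-P\rangle-\langle S-\Sigma,H_*-P\rangle.
$$
The first term on the right is at most $3/(2n^2)$. Apply (A.2) to all matrices $H-P$ with $H\in\mathcal N$, noting that their operator norms are at most 1. A union bound gives $\|\widehat P-P\|^2\le C(dsL+u)/n$ with probability at least $1-2e^{-u}$. Integration over $u$ proves (i).

(ii) Take $d$ disjoint blocks of $m=\lfloor p/d\rfloor$ coordinates. By the Varshamov–Gilbert bound, each block carries a set of nonnegative $(s-1)$-sparse unit vectors $f$, orthogonal to its first coordinate vector $e_1$, with mutual distances at least $1/2$ and log-cardinality at least $cs\log(m/s)$.

Put $v=(1-\epsilon^2)^{1/2}e_1+\epsilon f$, where $\epsilon^2=c's\log(m/s)/n\le1/2$, and give the block the covariance $I+vv^T$. For two distinct choices $v$ and $v'$, the Kullback–Leibler divergence between the samples is
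$$
\frac n4\{1-(v^Tv')^2\}\le\frac{n\epsilon^2}{2},
$$
while $\|vv^T-v'v'^T\|^2\ge\epsilon^2/4$. For small $c'$, Fano's inequality gives Bayes risk at least $c\epsilon^2$ under the uniform prior. Make the blocks and their priors independent, and give any remaining coordinates unit variance. Then $\Sigma\in\mathcal O(s,1)$, and the Bayes risks of the $d$ diagonal blocks add. $\square$

The proof of Theorem 2 needs a deterministic lemma.

**Lemma 1.**

(i) *If $R$ is a projection of rank $d$ and $\epsilon=\|R-P\|$, then $\|R+\frac13g_\Sigma(R)-P\|\le\frac23\epsilon+C\epsilon^2$.*

(ii) *If $A$ is symmetric and $a=\|A-P\|$, then $\|\Pi(A)-P\|\le a+Ca^2$.*

**Proof.** Remainders are measured in Frobenius norm. Put $E=R-P$ and $X=QEP$. The identity $R^2=R$ gives $PEP=-PE^2P$ and $QEQ=QE^2Q$. Therefore
$$
\|E-(X+X^T)\|\le\epsilon^2,\qquad \|X+X^T\|\le\epsilon.
$$
Since $P\Sigma Q=0$, we have $R\Sigma(I-R)=E\Sigma Q-P\Sigma E-E\Sigma E$. Adding the transpose and substituting $X+X^T$ for $E$ yields
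$$
g_\Sigma(R)=(\Sigma X-X\Sigma)+(\Sigma X-X\Sigma)^T+O(\epsilon^2). \tag{A.3}
$$
In an eigenbasis of $\Sigma$, the map $X\mapsto X+\frac13(\Sigma X-X\Sigma)$ multiplies each entry by a number $1-(\lambda_i-\lambda_l)/3$ with $i\le d<l$. These numbers lie in $[0,2/3]$, which proves (i).

For (ii), take $R=\Pi(A)$ and $B=A-P$. As $R$ is a nearest rank-$d$ projection to $A$, we have $\epsilon\le2a$. As $R$ commutes with $A$, we have $g_P(R)+g_B(R)=g_A(R)=0$. Equation (A.3), with $P$ in place of $\Sigma$, gives $g_P(R)=-(X+X^T)+O(\epsilon^2)$. Also $\|g_B(R)\|\le a$, because $g_B(R)$ consists of the off-diagonal blocks of $B$ relative to $R$. Thus $\epsilon\le a+C\epsilon^2\le a+Ca^2$. $\square$

**Proof of Theorem 2.** The sample size condition implies $n_0\ge L$. By (A.2), for fixed vectors $a,b$ and large $C_1$,
$$
|a^T(S_t-\Sigma)b|\le\tau\|a\|\|b\|
$$
with probability at least $1-(np)^{-6}$. For $t=0$ apply this to coordinate vectors. For $t\ge1$ apply it to the columns of $R_{t-1}$ and $I-R_{t-1}$, which are independent of $S_t$. All these inequalities hold together with probability at least $1-(np)^{-2}$, and we work on that event.

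By (A.1) and the definition of $H_0$,
$$
\begin{aligned}
\tfrac12\|H_0-P\|^2&\le\tau\sum_{i,l}\bigl\{|(H_0-P)_{il}|+|P_{il}|-|(H_0)_{il}|\bigr\}\\
&\le2\tau\sum_{\Omega}|(H_0-P)_{il}|\le2\tau|\Omega|^{1/2}\|H_0-P\|.
\end{aligned}
$$
Writing $\delta_t=\|R_t-P\|$, we obtain $\delta_0\le8\tau|\Omega|^{1/2}$.

Now fix $t\ge1$. Put $R=R_{t-1}$, $A=R+\frac13g_\Sigma(R)$ and $\tau_{il}=\tau(R_{ii}^{1/2}+R_{ll}^{1/2})$. Column $i$ of $R$ has norm $R_{ii}^{1/2}$, and the columns of $I-R$ have norm at most 1. So the matrix being thresholded differs from $A$ by at most $\tau_{il}$ in entry $(i,l)$. Soft thresholding at level $\tau_{il}$ then gives
$$
|(H_t-P)_{il}|\le|(A-P)_{il}|+2\tau_{il}\,1\{(i,l)\in\Omega\}.
$$
Let $\omega_i$ be the number of nonzero entries in row $i$ of $P$. The numbers $R_{ii}$ lie in $[0,1]$ and sum to $d$, so
$$
\sum_\Omega\tau_{il}^2\le4\tau^2\sum_iR_{ii}\,\omega_i\le4\tau^2w(P).
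$$
By Lemma 1(i), $\|H_t-P\|\le\frac23\delta_{t-1}+C\delta_{t-1}^2+4\tau w(P)^{1/2}$.

Let $c_0$ be a small absolute constant. The sample size condition ensures that $\tau w(P)^{1/2}\le\tau|\Omega|^{1/2}\le c_0/40$. In particular $\delta_0\le c_0$. Lemma 1(ii) and induction now give
$$
\delta_t\le\tfrac34\delta_{t-1}+5\tau w(P)^{1/2}\le c_0.
$$
Hence $\delta_{t_*}\le n^{-1}+20\tau w(P)^{1/2}$. Off our event the loss is at most $2d$. Since $\tau^2\le CL^2/n$, the first assertion follows.

On $\mathcal O(s,k)$, the matrix $P$ is a sum of $d$ outer products of $s$-sparse vectors. Thus $w(P)\le|\Omega|\le ds^2$. Each row meets at most $k$ of these products, so $\omega_i\le ks$ and $w(P)\le dks$. $\square$

The two reductions share the next lemma. Part (i) is the rejection kernel of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). For an $N\times m$ matrix $\Delta$, with $m\le d$ and $d+N\le p$, define
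$$
\Sigma_\Delta=2I_{d-m}\oplus\begin{pmatrix}2I_m&2\Delta^T\\2\Delta&I_N+2\Delta\Delta^T\end{pmatrix}\oplus I_{p-d-N}.
$$
The *cross block* of a $p\times p$ matrix is the block in the position occupied here by $2\Delta$. A *noise matrix* has independent standard normal entries.

**Lemma 2.**

(i) *For small $\mu>0$, there is an efficient randomized map that sends $+1$ to $N(\mu,1)$ and sends a fair sign to within total variation distance $e^{-c/\mu^2}$ of $N(0,1)$.*

(ii) *Let $Y=\sqrt2M+G$, where $M$ is an unknown $N\times m$ matrix and $G$ is a noise matrix, and let $n\ge m$. From $Y$ one can generate in polynomial time a sample of size $n$ from $N_p(0,\Sigma_\Delta)$ with $\Delta=M/(4\sqrt n)$, together with an independent matrix $Y^-$ distributed as $M+G$. The total variation error is at most $e^{-cn}$.*

**Proof.** (i) Let $\phi_\mu$ be the $N(\mu,1)$ density. Send $+1$ to a draw from $\phi_\mu$. Send $-1$ to a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, obtained by rejection from $\phi_0$ with acceptance probability at least $1/2$. The equal mixture of these laws is within $\int(\phi_\mu-2\phi_0)_+$ of $\phi_0$. This integral is at most $\Pr\{N(\mu,1)>(\log2)/\mu\}\le e^{-c/\mu^2}$.

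(ii) With a new noise matrix $G'$, the matrices $Y^\pm=(Y\pm G')/\sqrt2$ are independent copies of $M+G$. Draw an $n\times m$ matrix $Z$ with independent $N(0,2)$ entries. Except with probability $e^{-cn}$ we have $\|Z\|_{\rm op}\le4\sqrt n$. On that event put
$$
X=\frac{Z(Y^+)^T}{4\sqrt n}+\Bigl(I_n-\frac{ZZ^T}{16n}\Bigr)^{1/2}G'',
$$
where $G''$ is a new $n\times N$ noise matrix. Given $Z$, the matrix $X-Z\Delta^T$ is a noise matrix. The rows of $(Z,X)$, padded with independent coordinates of variances 2 and 1, form the required sample. $\square$

In both reductions we take $\mu=c_1/\sqrt{\log d}$, with $c_1$ so small that $Nme^{-c/\mu^2}\to0$. The total variation errors in Lemma 2 are then $o(1)$, and we ignore them.

**Proof of Theorem 3.** Let $\kappa$ be the largest power of two not exceeding $\min(k,s/2,\sqrt d/\log d)$. Put
$$
\ell=\lfloor d/\kappa\rfloor,\qquad m=\kappa\ell,\qquad h=\lfloor ms/8\rfloor,\qquad N=\lceil h^2\log d\rceil.
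$$
These parameters satisfy the conditions of Assumption 1, and $d+N\le p$. We turn an estimator with the excluded risk into a consistent test.

*Step 1: a hidden orthonormal basis.* Index the columns of the sign matrix by pairs $(a,z)$, where $a\le\kappa$ is the group and $z\in\mathbb Z_\ell$. Under the alternative, write the planted columns as $K=\{(a,z_a):a\le\kappa\}$.

Let $(\chi_{ab})$ be a Hadamard matrix of order $\kappa$. For each of the $m$ labels $j=(b,t)$, with $b\le\kappa$ and $t\in\mathbb Z_\ell$, define a signed permutation by $T_je_{(a,z)}=\chi_{ab}\,e_{(a,z+t)}$. The $T_j$ do not depend on $K$. Whatever $K$ is, the vectors
$$
u_j=\kappa^{-1/2}\,T_j\mathbf 1_K
$$
form an orthonormal basis of $\mathbb R^m$. Indeed, different shifts $t$ give disjoint supports, and vectors with the same shift are orthogonal by the Hadamard property. Each $u_j$ has $\kappa$ nonzero entries, and each coordinate occurs in exactly $\kappa$ of them.

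*Step 2: the data.* Apply Lemma 2(i) to each entry of the sign matrix. Give each row an independent uniform label $j$, and transform that row by $T_j$. The result is $Y=\sqrt2M+G$, where $M=0$ under the null hypothesis.

Under the alternative, let $h_j$ be the number of planted rows with label $j$. Let $f_j\in\mathbb R^N$ be the normalized indicator of these rows, with $f_j=0$ if $h_j=0$. The $f_j$ have disjoint supports, and
$$
\Delta=\frac{M}{4\sqrt n}=\sum_j\delta_jf_ju_j^T,\qquad \delta_j^2=\frac{\mu^2\kappa h_j}{32n}.
$$
Each $h_j$ is binomial with mean at most $s/8$. Hence $\max_jh_j\le s/2$ except with probability $m(e/4)^{s/2}=o(1)$, and we condition on the planted sets and labels within this event. Since $n\ge ds$, we have $\delta_j^2\le1/4$. Use Lemma 2(ii) to generate the sample and $Y^-$.

*Step 3: membership in the model.* If $h_j>0$, the plane spanned by $u_j$ and $f_j$ is invariant under $\Sigma_\Delta$, which acts on it as
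$$
\begin{pmatrix}2&2\delta_j\\2\delta_j&1+2\delta_j^2\end{pmatrix}.
$$
This matrix has determinant 2, larger eigenvalue in $[2,3]$ and smaller eigenvalue at most 1. Its leading eigenvector is $v_j=u_j\cos\alpha_j+f_j\sin\alpha_j$, where
$$
\beta_j:=\sin\alpha_j\cos\alpha_j=\frac{2\delta_j}{(1+12\delta_j^2+4\delta_j^4)^{1/2}}\in[0.9\,\delta_j,\,2\delta_j].
$$
If $h_j=0$, then $v_j=u_j$ has eigenvalue 2, and we put $\beta_j=0$. The $d-m$ padding coordinates have eigenvalue 2, and all remaining eigenvalues equal 1.

Thus (2.1) holds. The vectors $v_j$ and the $d-m$ padding coordinate vectors form an orthonormal eigenbasis of the principal subspace. Its columns have at most $\kappa+s/2\le s$ nonzero entries, and its rows have at most $\kappa\le k$. So $\Sigma_\Delta\in\mathcal O(s,k)$, and the cross block of $P$ is $B=\sum_j\beta_jf_ju_j^T$.

*Step 4: the test.* Let $\widehat B$ be the cross block of the estimator, and put
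$$
\zeta=\langle\widehat B,Y^-\rangle/\|\widehat B\|, \tag{A.4}
$$
with $\zeta=0$ if $\widehat B=0$. Given $M$ and $\widehat B\ne0$, the statistic is normal with mean $\langle\widehat B,M\rangle/\|\widehat B\|$ and variance 1. Under the null hypothesis the mean is zero.

Under the alternative, $\|\Delta\|^2=\mu^2\kappa h/(32n)$, which has the order of the rate in the theorem. By Markov's inequality, $\|\widehat B-B\|\le0.1\|\Delta\|$ with probability tending to one. In that case
$$
\langle\widehat B,\Delta\rangle\ge0.8\|\Delta\|^2,\qquad \|\widehat B\|\le2.1\|\Delta\|.
$$
The mean of $\zeta$ is therefore at least $\gamma/3$, where $\gamma=\|M\|=(\mu^2\kappa h/2)^{1/2}$ is known and tends to infinity. The test that rejects when $\zeta>\gamma/6$ has both error probabilities tending to zero, contrary to Assumption 1. $\square$

For Theorem 4 we encode computations as sparse bases. A *linear circuit* is a sequence of gates, each a linear combination of at most two inputs or earlier gates. Its last $m$ gates are its outputs. For an $N\times m$ matrix $\Gamma$, let $P_\Gamma$ be the projection onto
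$$
\mathbb R^{d-m}\oplus\{(z,\Gamma z):z\in\mathbb R^m\}\oplus\{0\}\subset\mathbb R^p.
$$

**Lemma 3.** *If $y\mapsto-\Gamma^Ty$ is computed by a linear circuit with at most $d$ gates, and $p\ge d+N$, then $I+P_\Gamma$ is a limit of matrices $I+P^\epsilon\in\mathcal B(3)$, where each $P^\epsilon$ is a projection.*

**Proof.** Insert zero gates so that there are exactly $d$ gates. For $\epsilon>0$, consider the subspace of $\mathbb R^{d+N}$ consisting of the vectors
$$
\bigl(\epsilon\times\text{values of the nonoutput gates},\ -\Gamma^Ty,\ y\bigr),\qquad y\in\mathbb R^N.
$$
It is defined by $d$ linear equations, one for each gate. They are triangular, hence independent, and each involves at most three coordinates. So its orthogonal complement has dimension $d$ and a basis of 3-sparse vectors. Let $P^\epsilon$ project onto this complement. As $\epsilon\to0$, the subspace tends to $\{(0,-\Gamma^Ty,y)\}$, and therefore $P^\epsilon\to P_\Gamma$. $\square$

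**Proof of Theorem 4.** (i) Put $m=\lfloor d/3\rfloor$, $\kappa=\lfloor\sqrt m/\log m\rfloor$, $J=\lfloor m/\kappa\rfloor$ and $N=Jm$. We test for a clique of size $2\kappa$ in a graph on $2m$ vertices. The edges between the two halves of the vertex set give an $m\times m$ sign matrix. Under the alternative it has a planted submatrix whose side lengths sum to $2\kappa$, and both are at least $\kappa/2$ with probability tending to one.

Generate $J-1$ further matrices from the alternative. Stack all $J$ matrices vertically, with the given one in a uniformly random position, and apply Lemma 2. Under the alternative,
$$
\Delta=\nu\sum_{b=1}^J\mathbf 1_{A_b}\mathbf 1_{K_b}^T,\qquad \nu=\frac{\mu}{4\sqrt{2n}},
$$
where the row sets $A_b$ are disjoint and $|A_b|+|K_b|=2\kappa$. Thus
$$
\|\Delta\|^2\le J\kappa^2\nu^2\asymp d^{3/2}/(n\log^2d).
$$

The map $y\mapsto-2\Delta^Ty$ is computed by summing over each $A_b$ and then adding these sums into the coordinates in $K_b$. This takes at most $2\kappa J+m\le d$ gates. By Lemma 3 and Fatou's lemma, the risk of any estimator at $\Sigma^*=I+P_{2\Delta}$ is at most its maximal risk over $\mathcal B(3)$.

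Expanding the projection gives $\|\Sigma^*-\Sigma_\Delta\|\le C\|\Delta\|^2$. By Pinsker's inequality, the laws of the two samples differ in total variation by at most $C\sqrt n\|\Delta\|^2$, which is $o(1)$ because $n\ge d^3$. Also $\|\Delta\|^2=o(\kappa\nu)$.

Suppose the maximal risk is $o(J\kappa^2\nu^2)$. Then the cross block of the estimator has squared distance $o_p(J\kappa^2\nu^2)$ from $2\Delta$. Under the alternative, the position of the given matrix is independent of $\Delta$ and of the sample. So the squared error on the $m$ rows in that position is $o_p(\kappa^2\nu^2)$.

Form the statistic (A.4) from these rows only. Its conditional mean is zero under the null hypothesis. Under the alternative it is at least $\{1-o_p(1)\}\mu\kappa/(2\sqrt2)$ with probability tending to one. As $\mu\kappa\to\infty$, rejecting when $\zeta>\mu\kappa/6$ contradicts Assumption 2.

(ii) Put $m=N=\lfloor c_2d/(D\log d)\rfloor$ and $\sin^2\alpha=c_3m/n$, for small constants $c_2$ and $c_3$. For $O\in SO(m)$ let $\Sigma(O)=I+P_{O\tan\alpha}$. The nontrivial block of this projection is
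$$
\begin{pmatrix}\cos^2\!\alpha\,I&\sin\alpha\cos\alpha\,O^T\\ \sin\alpha\cos\alpha\,O&\sin^2\!\alpha\,I\end{pmatrix},
$$
which is affine in $O$.

*Haar prior.* Let $O$ be uniform on $SO(m)$. The divergence of the sample from the sample with $\alpha=0$ is $nm\sin^2\alpha/4=c_3m^2/4$. This bounds the mutual information between $O$ and the data.

Any Frobenius ball of radius $\sqrt m/4$ that meets $SO(m)$ lies in a ball of radius $\sqrt m/2$ centered in $SO(m)$. By invariance, its Haar measure is at most $\Pr(\operatorname{tr}O\ge7m/8)$. A 1-Lipschitz function on $SO(m)$ exceeds its mean by $t$ with probability at most $e^{-cmt^2}$ [Meckes (2019), Theorem 5.17]. The trace has mean zero and is $\sqrt m$-Lipschitz, so the ball has measure at most $e^{-cm^2}$.

By Fano's inequality with $c_3$ small, every estimator of $O$ has squared error at least $m/16$ with probability at least $1/2$. Considering the cross block, every estimator of the projection has Bayes risk at least
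$$
c\,m\sin^2\alpha\cos^2\alpha\ge c'm^2/n. \tag{A.5}
$$

*Kac prior.* One step of Kac's walk multiplies by a rotation through a uniform angle in a uniformly chosen coordinate plane. Its transition operator $\mathcal K$ on $L^2(SO(m))$ is an average of orthogonal projections, and its spectral gap is at least $1/(2m)$ [Maslen (2003), Carlen, Carvalho and Loss (2003)]. We pass from the gap to moments by an argument familiar from the theory of unitary designs [Brandão, Harrow and Horodecki (2016)].

Let $\mathcal H$ be the space of polynomials of degree at most $D+2$ restricted to $SO(m)$. Its dimension $r$ is at most $(m^2+1)^{D+2}$. It is translation invariant, so the squares of an orthonormal basis sum to the constant $r$. Hence $\|F\|_\infty\le\sqrt r\,\|F\|_{L^2}$ for $F\in\mathcal H$. If also $F\ge0$, then $\|F\|_{L^2}^2\le\|F\|_\infty\int F$, and so $\|F\|_{L^2}\le\sqrt r\int F$. Since $\mathcal K$ preserves $\mathcal H$, for $t=\lceil2m\log(2r)\rceil$ we obtain
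$$
\Bigl|\mathcal K^tF(I)-\int F\Bigr|\le\sqrt r\,e^{-t/(2m)}\|F\|_{L^2}\le\frac12\int F. \tag{A.6}
$$

Let $F(O)$ be the risk at $\Sigma(O)$ of an estimator of degree at most $D$. Normal moments of order at most $2D$ are polynomials of degree at most $D$ in the covariance, so $F$ is a nonnegative element of $\mathcal H$. By (A.5) and (A.6), its mean is at least $cm^2/n$ when $O$ is a product of $t$ Kac steps.

*Membership in the model.* For such a product, $y\mapsto-\tan\alpha\,O^Ty$ needs $2t+m\le CmD\log d$ gates. This is at most $d$ when $c_2$ is small. Lemma 3 therefore gives priors on $\mathcal B(3)$, indexed by $\epsilon$, that converge to the Kac prior.

The least Bayes risk among estimators of degree at most $D$ is the value of a finite-dimensional least squares problem. Its coefficients are moments, which converge as $\epsilon\to0$ by bounded convergence. The limiting Gram matrix of the monomials is positive definite, because the data have a density. The value therefore converges, and a sufficiently small $\epsilon$ gives the required prior. $\square$
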